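\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Bm}{\mathcal{B}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Tm}{\mathcal{T}}
\newcommand{\Xm}{\mathcal{X}}
\allowdisplaybreaks

\title{\LARGE On the Tightness of the Broadcast Outer Bound for Discrete Memoryless Interference Channels with One-Sided, Mixed, or Degraded Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate pairs at which a discrete memoryless interference channel attains the broadcast outer bound on $\lambda R_1+R_2$, $\lambda>1$, are determined whenever receiver $2$ is either free of interference or subject to strong interference. No condition is placed on the other cross link. Such a pair is achievable if and only if it is achievable by single-letter codes without rate splitting, with receiver $1$ treating interference as noise. When these codes fall short of the bound, the bound can be lowered by an explicit amount. For one-sided weak interference, this amount is at least a fraction $(\lambda-1)/(2\lambda-1)$ of the shortfall, whatever the alphabet sizes, and this fraction is within a factor of two of the best possible. Finally, for degraded interference channels with any number of users, encoder cooperation leaves the capacity region unchanged if and only if independent single-letter codes with time sharing and successive decoding achieve the broadcast capacity region.
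\end{abstract}

\section{Introduction}\label{sec:intro}
If the encoders of an interference channel (IC) share their messages, the channel becomes a broadcast channel, whose capacity region is an outer bound for the IC. Sato \cite{Sato} applied this bound to the degraded Gaussian IC, and Costa \cite{Costa} carried it over to the Gaussian IC with one-sided weak interference. For the discrete memoryless IC (DMIC), Benzel \cite{Benzel} and Liu and Ulukus \cite{LU} found the capacity regions of classes of degraded channels by showing that, under symmetry conditions, simple independent codes attain the bound. Zhu and Chen \cite{ZC,ZCj} defined the DMICs with one-sided weak interference and with mixed interference and studied their sum capacities. They also extended the broadcast bound to the former class.

These works give sufficient conditions for the broadcast bound to be tight. To obtain a necessary condition one must exclude every coding scheme, and here the known schemes are not a reliable guide. Nair, Xia and Yazdanpanah \cite{NXY} showed that multi-letter codes can beat the Han--Kobayashi region \cite{HK}. Their examples have one-sided weak interference, and the gain occurs in the weighted sums $\lambda R_1+R_2$ with $\lambda>1$, where user $1$ is the interfered user. It is therefore conceivable that codes with memory or algebraic structure attain the broadcast bound on channels where simple codes do not.

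This paper shows that they cannot. For $\lambda>1$, the conclusion holds for every DMIC in which receiver $2$ sees either no interference or strong interference. This covers both classes of \cite{ZC} and does not use the Markov condition that defines them. Tightness of the bound thus reduces to the equality of two finite-dimensional maxima. When the two differ, we obtain a strictly smaller computable bound. For degraded channels with any number of users, we obtain a necessary and sufficient condition for encoder cooperation to be useless, of which the conditions in \cite{Benzel,LU} are special cases.

The closest converse results are the following. Etkin and Ordentlich \cite{EO} gave a general outer bound of broadcast type that keeps the inputs independent, and our results are proved for a bound of this sharper form. Polyanskiy and Wu \cite{PW} improved Sato's bound near a corner point of the Gaussian IC and gave a discrete version of their method. Gohari and Nair \cite{GN} derived an auxiliary-receiver outer bound for one-sided interference, which also improves Sato's bound in the Gaussian case. Exact results under sufficient conditions include \cite{LG} and the recent work \cite{Qu}. To our knowledge, the channels for which the broadcast bound is tight have not been characterized before.

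Section~\ref{sec:prelim} gives the model, the known bounds and two lemmas. Section~\ref{sec:weak} derives a new outer bound for one-sided weak interference. Section~\ref{sec:mixed} removes the Markov condition and proves the characterization for one-sided and mixed interference. Section~\ref{sec:degraded} treats degraded channels with $K$ users, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Discrete Memoryless Interference Channels}
A DMIC has finite alphabets and a transition law $p(y_1y_2|x_1x_2)$ that acts independently at each channel use. Sender $k$ encodes a uniform message of rate $R_k$ into $X_k^n$, and receiver $k$ estimates it from $Y_k^n$. The messages are independent. The capacity region $\Cm$ is the closure of the set of rates at which the average error probabilities can be made to vanish, and we call its points achievable.

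By Fano's inequality, for every point of $\Cm$ and every $\delta>0$ there are a length $n$ and independent inputs such that
\begin{equation}
n(R_k-\delta)\le I(X_k^n;Y_k^n)\quad\text{for all }k.\label{eq:fano}
\end{equation}
The same definitions apply to $K$ users.

Logarithms are binary and $h_2$ is the binary entropy function. We write $X_{[k]}=(X_1,\dots,X_k)$, $X=X_{[K]}$ and $a^+=\max\{a,0\}$. For a set $A$ of time indices, $Y_A=(Y_i)_{i\in A}$. We put
\[
\ell=\sum_k\log|\Xm_k|
\]
and exclude the trivial case $\ell=0$.

\subsection{Existing Bounds}
Let $\Tm$ be the set of nonnegative pairs that satisfy
\begin{equation}
R_1\le I(X_1;Y_1|Q),\qquad R_2\le I(X_2;Y_2|X_1Q)\label{eq:T}
\end{equation}
for some $p(q)p(x_1|q)p(x_2|q)$. Let $\Sm$ be defined in the same way, with the additional constraint
\begin{equation}
R_1+R_2\le I(X_1X_2;Y_2|Q).\label{eq:S}
\end{equation}
Both sets are compact and convex, and four values of $Q$ suffice. The set $\Sm$ is achievable for every DMIC. It is the Han--Kobayashi region with message $1$ entirely common and message $2$ entirely private \cite{HK,EK}. If $Y_2$ does not depend on $X_1$, then $\Tm$ is achievable by treating interference as noise.

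Let $C_\lambda$, $T_\lambda$ and $S_\lambda$ be the maxima of $\lambda R_1+R_2$ over $\Cm$, $\Tm$ and $\Sm$. In particular,
\[
T_\lambda=\max_{p(x_1)p(x_2)}\{\lambda I(X_1;Y_1)+I(X_2;Y_2|X_1)\}.
\]
For $\lambda\ge1$, the broadcast outer bound on $C_\lambda$ is
\[
B_\lambda=\max_{p(vx_1x_2)}\{\lambda I(V;Y_1)+I(X_1X_2;Y_2|V)\}.
\]
The bound of \cite[Theorem 2]{ZC} is this expression with $(X_1,Y_2)$ in place of $Y_2$. Restricting the inputs to be independent, as in \cite{EO}, and including $X_1$ in the auxiliary variable gives
\begin{equation}
E_\lambda=\max\{\lambda I(VX_1;Y_1)+I(X_2;Y_2|VX_1)\},\label{eq:E}
\end{equation}
where the maximum is over $p(x_1)p(x_2)p(v|x_1x_2)$. By the support lemma \cite{EK}, applied for each $x_1$, it suffices that $V$ take $|\Xm_2|$ values.

We have $T_\lambda\le E_\lambda\le B_\lambda$ for either version of $B_\lambda$, and $C_\lambda\le E_\lambda$ by Lemma~\ref{lem:side} below. An achievable pair that attains $B_\lambda$ therefore also attains $E_\lambda$. For this reason the two-user results are stated for $E_\lambda$.

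\subsection{Two Useful Lemmas}
For arbitrary finite random variables $G$, $Y_1^n$ and $Y_2^n$, the Csisz\'ar sum identity \cite{EK} states that
\begin{align}
\xi&\triangleq\sum_{i=1}^nI(Y_2^{i-1};Y_{1i}|GY_{1,i+1}^n)\nonumber\\
&=\sum_{i=1}^nI(Y_{1,i+1}^n;Y_{2i}|GY_2^{i-1}).\label{eq:xi}
\end{align}
With $V_i=(G,Y_2^{i-1},Y_{1,i+1}^n)$, the chain rule then gives
\begin{equation}
H(Y_k^n|G)=\sum_{i=1}^nH(Y_{ki}|V_i)+\xi,\qquad k=1,2.\label{eq:id}
\end{equation}
The first lemma is the usual converse argument, with side information.

\begin{lemma}\label{lem:side}
Let $X_1^n$ and $X_2^n$ be independent inputs of a DMIC. Let $G$ determine $X_1^n$ and satisfy $G-X_1^nX_2^n-Y_1^nY_2^n$. Then, for $\lambda\ge1$,
\[
\lambda I(G;Y_1^n)+I(X_2^n;Y_2^n|G)\le nE_\lambda .
\]
\end{lemma}
\begin{IEEEproof}
The variable $V_i$ determines $X_{1i}$, and $V_i-X_{1i}X_{2i}-Y_{1i}Y_{2i}$ is a Markov chain. By (\ref{eq:id}) and memorylessness,
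\begin{align}
I(G;Y_1^n)&\le\sum_iI(V_i;Y_{1i})-\xi,\label{eq:one}\\
I(X_2^n;Y_2^n|G)&=\sum_iI(X_{2i};Y_{2i}|V_i)+\xi.\nonumber
\end{align}
The weighted sum is at most $nE_\lambda-(\lambda-1)\xi$.
\end{IEEEproof}

The second lemma replaces a code by a single-letter distribution when no two parts of the output share much information. It conditions on a few randomly chosen input symbols. This device comes from the wringing method \cite{Ahlswede} and the pinning method \cite{Montanari}; see also the decomposition theorem in \cite{Austin}.

\begin{lemma}\label{lem:pin}
Let $X_1^n,\dots,X_K^n$ be independent and let $\epsilon\ge0$. There is a distribution $p(q)\prod_kp(x_k|q)$ with the following property. Let $Y$ be the output of any memoryless channel with input $X$, and let $0\le j<k\le K$. If
\begin{equation}
I(Y_A;Y_{A^c}|X_{[k]}^n)\le n\epsilon\quad\text{for all }A\subseteq\{1,\dots,n\},\label{eq:split}
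\end{equation}
then
\[
\frac1nI(X_{[k]}^n;Y^n|X_{[j]}^n)\le I(X_{[k]};Y|X_{[j]}Q)+2\sqrt{\ell\epsilon}.
\]
For $k=K$, condition (\ref{eq:split}) always holds.
\end{lemma}
\begin{IEEEproof}
The last statement follows from memorylessness. If $\epsilon\ge\ell$ the inequality is trivial, so let $\epsilon<\ell$ and put $m=\lfloor n\sqrt{\epsilon/\ell}\rfloor<n$.

Let $\sigma$ be a uniform random permutation of the time indices, independent of everything else. Define
\[
P=\{\sigma(1),\dots,\sigma(m)\},\quad J=\sigma(m+1),\quad Q=(\sigma,X_P).
\]
We use the distribution of $(Q,X_J)$. Conditioning on $Q$ restricts each input sequence separately, so the sequences remain independent given $Q$.

We first bound $H(Y^n|X_{[k]}^n)$ from below. For $0\le t<n$, let
\[
f_t=H(Y_{\sigma(t+1)}|Y_{\sigma(1)},\dots,Y_{\sigma(t)},X_{[k]}^n,\sigma).
\]
By symmetry, and because conditioning reduces entropy, $f_t$ is nonincreasing. Its average is $\bar f=\frac1nH(Y^n|X_{[k]}^n)$. Let $d=\lfloor n/2\rfloor$. Averaging (\ref{eq:split}) over the sets of size $d$ gives
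\[
n\epsilon\ge\sum_{t<d}f_t-\sum_{t\ge n-d}f_t=\sum_{t=0}^{n-1}|f_t-f_d|.
\]
Monotonicity now yields
\begin{align*}
f_m-\bar f&\le\frac1{m+1}\sum_t(f_t-f_d)^++\frac1n\sum_t(f_d-f_t)^+\\
&\le\frac{n\epsilon}{m+1}\le\sqrt{\ell\epsilon}.
\end{align*}
Hence
\begin{align}
\frac1nH(Y^n|X_{[k]}^n)+\sqrt{\ell\epsilon}\ge f_m
&\stackrel{(a)}{\ge}H(Y_J|X_{[k]}^nQ)\nonumber\\
&\stackrel{(b)}{=}H(Y_J|X_{[k],J}Q).\label{eq:low}
\end{align}
Here $(a)$ holds because $Y_P$ is generated from $X_P$ with independent noise. Step $(b)$ holds because, given $Q$, the inputs of the remaining users are independent of $X_{[k]}^n$.

Next, since $H(X_P|\sigma)\le m\ell$,
\begin{align}
H(Y^n|X_{[j]}^n)&\le m\ell+\sum_{t=1}^nH(Y_{\sigma(t)}|X_{[j],\sigma(t)}Q)\nonumber\\
&\stackrel{(c)}{\le}n\sqrt{\ell\epsilon}+nH(Y_J|X_{[j],J}Q).\label{eq:up}
\end{align}
To see $(c)$, note that each term with $t>m$ equals $H(Y_J|X_{[j],J}Q)$ by symmetry. For $t\le m$, $Q$ determines $X_{\sigma(t)}$. The term then equals
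\[
H(Y_{\sigma(t)}|X_{\sigma(t)},\sigma)=H(Y_J|X_J,\sigma)=H(Y_J|X_JQ),
\]
which is no larger. Combining (\ref{eq:low}) and (\ref{eq:up}) proves the lemma.
\end{IEEEproof}

\section{The DMZIC with Weak Interference}\label{sec:weak}
\subsection{A New Outer Bound}
We use the definitions of \cite{ZC}.

\begin{definition}
A DMIC is a discrete memoryless Z-interference channel (DMZIC) if $p(y_2|x_1x_2)=p(y_2|x_2)$. It has \textit{weak interference} if, in addition, there is a channel $p'$ with
\[
p(y_1|x_1x_2)=\sum_{y_2}p(y_2|x_2)p'(y_1|x_1y_2).
\]
\end{definition}

The capacity region and the bounds depend only on the marginal channels. Under weak interference we may therefore take the joint law to be $p(y_2|x_2)p'(y_1|x_1y_2)$.

\begin{theorem}\label{thm:outer}
The capacity region of a DMZIC with weak interference is contained in the closure of the set of pairs that satisfy
\begin{align}
R_2&\le I(X_2;Y_2|UQ),\label{eq:o1}\\
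R_1&\le I(UVX_1;Y_1|Q)-I(VX_1;Y_2|UQ),\label{eq:o2}\\
R_1&\le I(X_1;Y_1|UQ)+I(VX_1;Y_2|UQ)\label{eq:o3}
\end{align}
for some $p(q)p(x_1|q)p(ux_2|q)p(v|qux_1x_2)$.
\end{theorem}
\begin{IEEEproof}
Take inputs satisfying (\ref{eq:fano}). Let $U_i=Y_2^{i-1}$, and define $V_i$ and $\xi$ with $G=X_1^n$. Since $X_1^n$ is independent of $(X_2^n,Y_2^n)$, the second expression in (\ref{eq:xi}) gives
\[
\xi=\sum_iI(V_i;Y_{2i}|U_i).
\]
The chain rule gives $I(X_2^n;Y_2^n)=\sum_iI(X_{2i};Y_{2i}|U_i)$, which leads to (\ref{eq:o1}). Inequality (\ref{eq:one}) leads to (\ref{eq:o2}).

For (\ref{eq:o3}), we have
\begin{align*}
H(Y_1^n)&\stackrel{(a)}{=}\sum_i\big(H(Y_{1i}|U_iY_{1,i+1}^n)+I(Y_{1,i+1}^n;Y_{2i}|U_i)\big)\\
&\stackrel{(b)}{\le}\sum_iH(Y_{1i}|U_i)+\xi,
\end{align*}
where $(a)$ is (\ref{eq:id}) with $G$ constant, and $(b)$ holds because $V_i$ contains $Y_{1,i+1}^n$. Moreover,
\begin{align*}
H(Y_1^n|X_1^n)&\ge\sum_iH(Y_{1i}|X_1^nY_1^{i-1}Y_2^{i-1})\\
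&\stackrel{(c)}{=}\sum_iH(Y_{1i}|X_{1i}U_i).
\end{align*}
Step $(c)$ is taken from \cite{ZC}. It holds because, given $U_i$, the pair $(X_1^n,Y_1^{i-1})$ is independent of $Y_{2i}$, while $Y_{1i}$ is generated from $(X_{1i},Y_{2i})$ with independent noise. Subtracting, we get
\[
I(X_1^n;Y_1^n)\le\sum_iI(X_{1i};Y_{1i}|U_i)+\xi.
\]

Finally, $X_{1i}$ is independent of $(U_i,X_{2i})$, and $V_i$ determines $(U_i,X_{1i})$. Taking $Q$ to be a uniform time index and letting $\delta\to0$ completes the proof.
\end{IEEEproof}

\subsection{Comparison with the Broadcast Bound}
The same term appears in (\ref{eq:o2}) and (\ref{eq:o3}) with opposite signs. Any gain over treating interference as noise thus forces a loss relative to the broadcast bound.

\begin{theorem}\label{thm:linear}
For every DMZIC with weak interference and every $\lambda>1$,
\begin{equation}
T_\lambda\le C_\lambda\le E_\lambda-\frac{\lambda-1}{2\lambda-1}\,(E_\lambda-T_\lambda).\label{eq:linear}
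\end{equation}
The same holds with $B_\lambda$ in place of $E_\lambda$.
\end{theorem}
\begin{IEEEproof}
The lower bound holds because $\Tm$ is achievable. Consider a pair satisfying (\ref{eq:o1})--(\ref{eq:o3}), and write $\eta=I(VX_1;Y_2|UQ)$. The inputs are independent given $(U,Q)$, so (\ref{eq:o1}) and (\ref{eq:o3}) give
\[
\lambda R_1+R_2\le T_\lambda+\lambda\eta.
\]
Since $QUVX_1-X_2-Y_2$ is a Markov chain,
\[
I(X_2;Y_2|UQ)=\eta+I(X_2;Y_2|UVX_1Q).
\]
Thus (\ref{eq:o1}) and (\ref{eq:o2}) give
\[
\lambda R_1+R_2\le E_\lambda-(\lambda-1)\eta.
\]
Adding the two bounds with weights $\lambda-1$ and $\lambda$ eliminates $\eta$ and yields (\ref{eq:linear}). Its right side increases with $E_\lambda$, which proves the last statement.
\end{IEEEproof}

\textit{Remark 1:} Auxiliary variables formed from the past of one output and the future of another are standard, and the bound of \cite{GN} also uses them. The additional step here is to keep $Y_2^{i-1}$ as a separate variable, given which the inputs are independent. This allows the comparison with an achievable rate. We do not claim an inclusion between Theorem~\ref{thm:outer} and the bound of \cite{GN}.

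\subsection{Examples}
\begin{example}\label{ex:sharp}
Fix $\lambda>1$ and put $s=1-1/\lambda$. Let the inputs be binary, and let
\[
Y_2=X_2,\qquad Y_1=(X_1\oplus X_2,\tilde X_1),
\]
where $\tilde X_1$ equals $X_1$ with probability $s$ and is erased otherwise. The interference is weak because $Y_2=X_2$. For independent inputs,
\begin{align*}
I(X_1;Y_1)&=sH(X_1)+(1-s)\big(H(X_1\oplus X_2)-H(X_2)\big)\\
&\le1-(1-s)H(X_2),
\end{align*}
with equality for uniform $X_1$. Hence $T_\lambda=\lambda$.

The objective in (\ref{eq:E}) equals $\lambda I(X_1X_2;Y_1)-(\lambda-1)H(X_2|VX_1)$, so $E_\lambda=\lambda(1+s)$. Likewise $E_1=1+s$. Every achievable pair thus has $R_1\le1$ and $R_1+R_2\le1+s$. The pair $(1,s)$ is achieved when receiver $1$ decodes both messages. Therefore
\[
C_\lambda=\lambda+s=E_\lambda-\frac{\lambda-1}{\lambda}(E_\lambda-T_\lambda).
\]
The fraction in (\ref{eq:linear}) cannot be raised above $(\lambda-1)/\lambda$. It is within a factor of two of the best possible for every $\lambda$, and the factor tends to one as $\lambda\to1$.
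\end{example}

\begin{example}\label{ex:adder}
Let the inputs be binary, and let
\[
Y_2=X_2,\qquad Y_1=X_1+(X_2\oplus Z),
\]
where $+$ is real addition and $Z$ is Bernoulli$(p)$, $0<p<1/2$. Put $\pi*p=\pi(1-p)+(1-\pi)p$ and
\begin{equation}
\psi(\pi)=h_2(\pi)-\lambda h_2(\pi*p).\label{eq:psi}
\end{equation}
The sum of two independent bits has entropy at most $3/2$, with equality only when both are uniform. Since $\psi(\pi)=\psi(1-\pi)$, it follows that $E_\lambda=3\lambda/2+\max_\pi\psi(\pi)$. It also follows that $T_\lambda=E_\lambda$ exactly when $\pi=1/2$ maximizes $\psi$.

The function $1-h_2(\frac{1-x}2)$ is a power series in $x^2$ with positive coefficients and no constant term. Hence $\pi=1/2$ is a maximizer exactly when $\lambda(1-2p)^2\le1$. By Theorem~\ref{thm:linear}, for $\lambda>1$, the bound $E_\lambda$ is tight if and only if $\lambda\le(1-2p)^{-2}$.
\end{example}

\section{The General DMZIC and the DMIC with Mixed Interference}\label{sec:mixed}
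\begin{definition}
A DMIC has \textit{strong interference at receiver $2$} if
\begin{equation}
I(X_1;Y_1|X_2)\le I(X_1;Y_2|X_2)\label{eq:strong}
\end{equation}
for all product input distributions.
\end{definition}

Mixed interference is defined in \cite{ZC} by (\ref{eq:strong}) together with the Markov chain $X_2-(X_1,Y_2)-Y_1$. This Markov chain is not assumed in the present section. Instead, we split the block into two parts and use the outputs of each part as side information for the other.

\begin{theorem}\label{thm:main}
Consider any DMIC, any $\lambda>1$ and any $(R_1,R_2)\in\Cm$. Let
\[
\Delta=2\sqrt{\frac{(\lambda+1)\,\ell}{\lambda(\lambda-1)}\,(E_\lambda-\lambda R_1-R_2)}.
\]
Then $\big((R_1-\Delta)^+,(R_2-\Delta)^+\big)$ belongs to $\Tm$. Under strong interference at receiver $2$, it belongs to $\Sm$.
\end{theorem}
\begin{IEEEproof}
Take inputs satisfying (\ref{eq:fano}). For a set $A$ of time indices, let
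\[
\Phi_A=\lambda I(X_1^n;Y_{1A})+I(X_{2A};Y_{2A}|X_1^n).
\]
Write $\Phi$ for this quantity on the whole block. By (\ref{eq:fano}) and the independence of the inputs,
\begin{equation}
\Phi\ge n\big(\lambda R_1+R_2-(\lambda+1)\delta\big).\label{eq:Phi}
\end{equation}
Fix $A$, and for $a,b\in\{1,2\}$ define
\[
M_{ab}=I(Y_{aA};Y_{bA^c}|X_1^n).
\]
Expanding in entropies and using memorylessness, we have
\begin{align}
\Phi&=\Phi_A+\Phi_{A^c}+\lambda M_{11}-M_{22}-\lambda I(Y_{1A};Y_{1A^c})\nonumber\\
&\le\Phi_A+\Phi_{A^c}+\lambda M_{11}-M_{22}.\label{eq:parts}
\end{align}

Apply Lemma~\ref{lem:side} to the channel uses in $A$, with $G=(X_1^n,Y_{bA^c})$. This $G$ is admissible because the channel is memoryless. Adding $Y_{bA^c}$ to $X_1^n$ raises the first mutual information in $\Phi_A$ by $M_{1b}$ and lowers the second by $M_{2b}$. The same argument applies to $A^c$ with $G=(X_1^n,Y_{bA})$. Thus, for $b=1,2$,
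\begin{align*}
\Phi_A+\lambda M_{1b}-M_{2b}&\le|A|\,E_\lambda,\\
\Phi_{A^c}+\lambda M_{b1}-M_{b2}&\le|A^c|\,E_\lambda.
\end{align*}
Add these four inequalities, with weight $\lambda$ for $b=1$ and weight $1$ for $b=2$. The terms $M_{12}$ and $M_{21}$ cancel, leaving
\[
(\lambda+1)(\Phi_A+\Phi_{A^c})+2\lambda^2M_{11}-2M_{22}\le(\lambda+1)nE_\lambda.
\]
Together with (\ref{eq:parts}), this gives
\begin{equation}
(\lambda-1)(\lambda M_{11}+M_{22})\le(\lambda+1)(nE_\lambda-\Phi).\label{eq:key}
\end{equation}

Since $A$ was arbitrary, (\ref{eq:Phi}) and (\ref{eq:key}) show that (\ref{eq:split}) holds for $Y=Y_1$ and $k=1$, with
\[
\epsilon=\frac{\lambda+1}{\lambda(\lambda-1)}\big(E_\lambda-\lambda R_1-R_2+(\lambda+1)\delta\big).
\]
Apply Lemma~\ref{lem:pin} with $(Y,j,k)$ equal to $(Y_1,0,1)$, $(Y_2,1,2)$ and $(Y_2,0,2)$. It provides a single distribution $p(q)p(x_1|q)p(x_2|q)$ for which
\begin{align*}
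R_1-\delta&\le I(X_1;Y_1|Q)+2\sqrt{\ell\epsilon},\\
R_2-\delta&\le I(X_2;Y_2|X_1Q)+2\sqrt{\ell\epsilon},\\
\tfrac1nI(X_1^nX_2^n;Y_2^n)&\le I(X_1X_2;Y_2|Q)+2\sqrt{\ell\epsilon}.
\end{align*}
Hence the rates $(R_k-2\delta-2\sqrt{\ell\epsilon})^+$, $k=1,2$, satisfy (\ref{eq:T}).

Costa and El Gamal \cite{CE} showed that (\ref{eq:strong}) implies $I(X_1^n;Y_1^n|X_2^n)\le I(X_1^n;Y_2^n|X_2^n)$ for all independent $X_1^n$ and $X_2^n$. Under (\ref{eq:strong}) we therefore have
\begin{align*}
n(R_1+R_2-2\delta)&\le I(X_1^n;Y_1^n|X_2^n)+I(X_2^n;Y_2^n)\\
&\le I(X_1^nX_2^n;Y_2^n),
\end{align*}
and the same reduced rates also satisfy (\ref{eq:S}). As $\delta\to0$, $2\sqrt{\ell\epsilon}\to\Delta$. The theorem follows because $\Tm$ and $\Sm$ are closed.
\end{IEEEproof}

Theorem~\ref{thm:main} leads to the characterization announced in the introduction.

\begin{corollary}\label{cor:iff}
Let $\lambda>1$.
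\begin{enumerate}
\item For a DMZIC, a pair with $\lambda R_1+R_2=E_\lambda$ is achievable if and only if it lies in $\Tm$. In particular, $C_\lambda=E_\lambda$ if and only if $T_\lambda=E_\lambda$.
\item For a DMIC with strong interference at receiver $2$, the same holds with $\Sm$ and $S_\lambda$ in place of $\Tm$ and $T_\lambda$.
\item For every DMIC,
\begin{equation}
C_\lambda\le E_\lambda-\frac{\lambda(\lambda-1)}{16(\lambda+1)^3\ell}\,(E_\lambda-T_\lambda)^2.\label{eq:quad}
\end{equation}
Under strong interference at receiver $2$, $T_\lambda$ may be replaced by $S_\lambda$.
\end{enumerate}
Statements 1) and 2) also hold with $B_\lambda$ in place of $E_\lambda$.
\end{corollary}
\begin{IEEEproof}
Statements 1) and 2) follow from Theorem~\ref{thm:main} with $\Delta=0$, together with the achievability of $\Tm$ and $\Sm$ respectively. They carry over to $B_\lambda$ because $C_\lambda\le E_\lambda\le B_\lambda$.

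For 3), put $g=E_\lambda-T_\lambda$, so that $0\le g\le(\lambda+1)\ell$. The term subtracted in (\ref{eq:quad}) is then at most $g/16$. We may therefore assume $C_\lambda\ge T_\lambda+g/2$. Applying Theorem~\ref{thm:main} to a pair that attains $C_\lambda$ gives $g/2\le(\lambda+1)\Delta$, and squaring yields (\ref{eq:quad}). The proof for $S_\lambda$ is identical.
\end{IEEEproof}

\textit{Remark 2:} The condition $\lambda>1$ is needed for the statement about rate pairs. In Example~\ref{ex:sharp}, the achievable pair $(1,s)$ attains $E_1$ but lies outside $\Tm$.

\section{The Degraded DMIC with $K$ Users}\label{sec:degraded}
\begin{definition}
A $K$-user DMIC is \textit{degraded} if its marginal channels are those of a joint law under which $X-Y_K-Y_{K-1}-\cdots-Y_1$ is a Markov chain.
\end{definition}

With full encoder cooperation, the capacity region is that of a degraded broadcast channel \cite{EK}. It is the compact convex set $\Bm$ of nonnegative rates that satisfy
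\[
R_k\le I(V_k;Y_k|V_{k-1}),\qquad k=1,\dots,K,
\]
for some Markov chain $V_1-\cdots-V_{K-1}-X-(Y_1,\dots,Y_K)$, where $V_0$ is constant and $V_K=X$.

Extending (\ref{eq:T}), let $\Tm$ be the compact convex set of nonnegative rates that satisfy
\[
R_k\le I(X_k;Y_k|X_{[k-1]}Q),\qquad k=1,\dots,K,
\]
for some $p(q)\prod_kp(x_k|q)$. These rates are achieved when receiver $k$ decodes messages $1,\dots,k$ in turn and treats the others as noise. Thus $\Tm\subseteq\Cm\subseteq\Bm$.

\begin{theorem}\label{thm:K}
Consider a degraded DMIC with $K$ users.
\begin{enumerate}
\item Let $\mu_1>\cdots>\mu_K>0$. A maximizer of $\sum_k\mu_kR_k$ over $\Bm$ is achievable if and only if it lies in $\Tm$.
\item $\Cm=\Bm$ if and only if $\Tm=\Bm$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Only necessity needs proof. We establish the following claim, which contains 1).

\textit{Claim.} Let a nonempty set of users be called active, and let the weights $\mu_k$ be positive and strictly decreasing on this set. Suppose that $R\in\Cm$ gives zero rate to the other users and maximizes the weighted sum of the active rates over $\Bm$. Then $R\in\Tm$.

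In a code for $R$, fix the messages of the inactive users at values for which the total error probability is at most its average. We obtain (\ref{eq:fano}) with deterministic input sequences for the inactive users. Relabel the active users as $1,\dots,r$, keeping their order, and let $X$ still denote the whole input.

We may take the channel to be physically degraded. We may also include the weaker outputs in each $Y_k$, so that $Y_k$ is a function of $Y_{k+1}$. This changes none of the regions.

Put $G_k=X_{[k]}^n$. For $1\le k<r$, define
\begin{align*}
V_{ki}&=(G_k,Y_{k+1}^{i-1},Y_{k,i+1}^n),\\
\xi_k&=\sum_iI(Y_{k+1}^{i-1};Y_{ki}|G_kY_{k,i+1}^n).
\end{align*}
Let $G_0$ and $V_{0i}$ be constant, $V_{ri}=X_i$, and $\xi_0=\xi_r=0$. For $k<r-1$, $V_{ki}$ is a function of $V_{k+1,i}$. Together with memorylessness, this shows that the variables form an admissible chain for $\Bm$, once each inactive user is assigned the auxiliary variable of the preceding user.

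Apply (\ref{eq:id}) to $(G_k,Y_k^n,Y_{k+1}^n)$ for each $k<r$. Also use $H(Y_1^n)\le\sum_iH(Y_{1i})$ and $H(Y_r^n|G_r)=\sum_iH(Y_{ri}|X_i)$. For $1\le k\le r$ this gives
\begin{align*}
n(R_k-\delta)&\le H(Y_k^n|G_{k-1})-H(Y_k^n|G_k)\\
&\le\sum_iI(V_{ki};Y_{ki}|V_{k-1,i})+\xi_{k-1}-\xi_k.
\end{align*}
Multiply by $\mu_k$ and sum over $k$. Since $R$ is a maximizer over $\Bm$, we obtain
\[
\sum_{k<r}(\mu_k-\mu_{k+1})\xi_k\le n\delta\sum_{k\le r}\mu_k.
\]
Hence $\xi_k\le nc\delta$ for a constant $c$ that depends only on the weights.

This conclusion holds for every ordering of the time indices. Given a set $A$, order the indices so that $A$ comes first. Keeping only the terms with $i\in A^c$, we have, for $k<r$,
\begin{align*}
nc\delta\ge\xi_k&\ge\sum_{i\in A^c}I(Y_{kA};Y_{ki}|G_kY_{k,i+1}^n)\\
&=I(Y_{kA};Y_{kA^c}|G_k).
\end{align*}
For $k=r$ the last expression is zero. Lemma~\ref{lem:pin} with $\epsilon=c\delta$ now gives a single distribution for which
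\[
R_k-\delta\le I(X_k;Y_k|X_{[k-1]}Q)+2\sqrt{\ell c\delta}
\]
for every active $k$. The inactive inputs are functions of $Q$ under this distribution, because $Q$ determines the time index. Letting $\delta\to0$ proves the claim.

For 2), suppose that $\Cm=\Bm$, and take arbitrary positive weights $\mu_1,\dots,\mu_K$. Call user $k$ active if $\mu_k>\mu_j$ for all $j>k$. In a degraded broadcast channel, rate can be transferred from any receiver to a stronger one. Hence some maximizer of $\sum_k\mu_kR_k$ over $\Bm$ gives zero rate to all inactive users.

This maximizer is achievable by assumption, so it lies in $\Tm$ by the claim. Thus $\Tm$ and $\Bm$ have the same maximum for all positive weights. Both sets are compact, convex and closed under lowering rates, so they coincide.
\end{IEEEproof}

The following example compares two channels that have the same broadcast bound.

\begin{example}
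Let the inputs be binary, and let
\[
Y_2=f(X_1,X_2),\qquad Y_1=Y_2\oplus Z,
\]
where $Z$ is Bernoulli$(p)$, $0<p<1/2$. For both $f=X_1\oplus X_2$ and $f=X_1\cdot X_2$, the upper boundary of $\Bm$ is the curve
\[
\big(1-h_2(\pi*p),\,h_2(\pi)\big),\qquad0\le\pi\le1/2.
\]
For $f=X_1\oplus X_2$, the whole curve is achievable \cite{Benzel}.

Now let $f=X_1\cdot X_2$. A point with $0<\pi<1/2$ maximizes $\lambda R_1+R_2$ over $\Bm$ for
\[
\lambda=\frac{h_2'(\pi)}{(1-2p)h_2'(\pi*p)}>1,
\]
and the maximum is $\lambda+\max\psi$, with $\psi$ as in (\ref{eq:psi}). Independent inputs with $\Pr(X_k=1)=\alpha_k$ give the value
\[
\lambda H(Y_1)+(1-\alpha_1)\psi(0)+\alpha_1\psi(\alpha_2).
\]
Since $\psi$ has slope $+\infty$ at $0$, we have $\psi(0)<\max\psi$. The maximum can therefore be reached only if $\alpha_1=1$, which forces $R_1=0$. By Theorem~\ref{thm:K}, no point of the curve other than its two end points is achievable.
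\end{example}

\section{Conclusion}\label{sec:conclusion}
For weights $\lambda>1$, we determined the achievable pairs on the broadcast outer bound for all DMZICs and for all DMICs with strong interference at receiver $2$. Whenever single-letter codes miss the bound, we lowered it by an explicit amount. We also characterized the degraded DMICs, with any number of users, for which encoder cooperation does not enlarge the capacity region.

The results do not determine the capacity region where the inner and outer bounds differ. If the interference at receiver $2$ is neither absent nor strong, we have shown only that $T_\lambda=E_\lambda$ is necessary for tightness. The best fraction in Theorem~\ref{thm:linear} lies between $(\lambda-1)/(2\lambda-1)$ and $(\lambda-1)/\lambda$, and its exact value remains open.

\end{document}
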